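# Supply-Constrained Gini Planning of Online Advertising: A Certified Approximation Scheme in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

We study the display advertising model of Lejeune and Turner (2019), in which a publisher divides scarce audience segments among campaigns to minimize Gini-based spread costs plus shortfall penalties. Their main theorem solves the model by sorting, once the supply constraints have been replaced by given prices. We show that the model with its supply constraints can be approximated almost as quickly. First, we compute an exactly feasible plan, together with prices, such that the plan costs at most $1+\varepsilon$ times the lower bound given by those prices, plus $\delta$. With $N$ targeting pairs, and numerators and denominators at most $U$, the deterministic running time is $N^{1+o(1)}\varepsilon^{-2}\,\mathrm{polylog}(NU/\varepsilon\delta)$. No relation between the penalties and the spread weight is assumed. Second, we show that solving the model exactly is as hard as general linear programming, and that approximating it within a factor of 2 is as hard as bipartite perfect matching. Finally, we extend the guarantee to the multi-period model and to campaign-specific spread weights, at an extra cost quadratic in the ratio between the spread weights.

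*Key words*: Online Advertising, Gini Index, Decomposition Method, Multiplicative Weights, Minimum-Cost Flow

## 1. Introduction

A publisher that sells guaranteed display advertising promises each advertiser a number of impressions from a chosen audience. Advertisers expect those impressions to cover that audience evenly. Since audiences overlap, popular segments run out, and the publisher must decide who receives an uneven plan and who is refunded. Lejeune and Turner (2019) model this decision with Gini indices. Their Theorem 1 shows that if supply is unlimited and sold at fixed prices, one sort yields each campaign's optimal allocation. To account for scarcity, they call this result repeatedly within a Dantzig-Wolfe scheme and stop when the relative optimality gap is small. The scheme performs well in their experiments, but they give no rate of convergence.

Our aims are to (1) carry their theorem over from the supply-relaxed problem to the full problem, in approximate form and in almost the same running time; (2) find prices for which their formula certifies the quality of our plan; and (3) explain why an exact version should not be expected. We need $O(\varepsilon^{-2}\log(NU/\varepsilon\delta))$ rounds for relative error $\varepsilon$ and additive error $\delta$. A round consists of sorting, one pass over the segments, and one minimum-cost flow problem. To our knowledge, no subquadratic time bound was known for this model, even for a fixed relative gap.

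We first review related work and state the model. We then isolate two properties of the Gini objective, and present our main theorem and algorithm. We close with extensions. All proofs are in the appendices.

## 2. Background

### 2.1. Advertising Background

Earlier planning models measure spread by a separable quadratic penalty, for which Bharadwaj et al. (2012) give a scalable method. The Gini term instead couples every pair of segments that a campaign targets, so its direct linearization has quadratically many variables per campaign. The decomposition of Lejeune and Turner (2019) avoids these variables and is the work closest to ours. In a related ranking problem, Do and Usunier (2022) optimize generalized Gini indices by a smoothed Frank-Wolfe method. Their error bound is additive and scales with the diameter of the feasible set.

### 2.2. Optimization Background

Three groups of general methods bear on the model. High-accuracy methods attain any gap, but slowly. For example, the cutting-plane method of Lee et al. (2015), applied to the prices of $n$ segments, takes $\tilde O(nN+n^3)$ time.

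Packing methods are much faster (Young 2014, Allen-Zhu and Orecchia 2019; see Kolmogorov 2026 for block-structured problems). However, they approximate net revenue or allow small constraint violations. The resulting error in *cost* is proportional to the total value of all contracts. To obtain a relative gap, their tolerance must be multiplied by the ratio of optimal cost to contract value, and their running time grows polynomially as this ratio shrinks. The ratio is tiny when, for instance, all demand can be met and penalties are large.

Flow methods handle separable convex costs in almost-linear time (Chen et al. 2022), and Chen et al. (2025) add a congestion term shared by several commodities. The Gini term has neither form. We use flow algorithms through the following two statements.

- A minimum-cost flow on $m$ arcs, with integer capacities, demands and costs of absolute value at most $K$, can be computed exactly in deterministic time $m^{1+o(1)}\log^2K$ (van den Brand et al. 2023, Theorem 1.1).
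- A recent preprint gives a Las Vegas algorithm for the same problem with expected time $m\,\mathrm{polylog}(mK)$ (Wice 2026, Theorem 2.1).

Several of our ingredients are known. We use multiplicative updates, with two weights per signed variable (Kivinen and Warmuth 1997, Arora et al. 2012). Our pass over the segments is an incremental proximal step (Bertsekas 2011). It resembles the constraint-by-constraint covering algorithms of Fleischer (2004), Buchbinder and Naor (2009), and Chekuri and Quanrud (2019). Obtaining relative error from a crude comparison with an $\ell_1$ norm is in the spirit of Sherman (2017). Our contribution is a splitting of the Gini problem into a covering part and a flow part, arranged so that one potential function controls both.

## 3. Model

### 3.1. Gini-Based Model

Segment $i\in I$ supplies $s_i$ impressions. Campaign $j\in J$ demands $d_j$ impressions from the segments $\Gamma(j)$, and each undelivered impression costs $p_j$. Let $\Gamma(i)$ be the campaigns that target $i$, let $\Gamma$ be the set of targeting pairs, and let $N=|\Gamma|$. Every segment and campaign belongs to some pair. The variable $x_{ij}$ is the proportion of segment $i$ given to campaign $j$.

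For vectors indexed by $\Gamma(j)$, write
$$\langle v,v'\rangle=\sum_i s_iv_iv'_i,\qquad w(v)=\sum_i s_iv_i,\qquad \|v\|=\sum_i s_i|v_i|.$$
With $\hat s_j=\sum_{i\in\Gamma(j)}s_i$, the Gini term is
$$D_j(v)=\frac1{\hat s_j}\sum_{h<i}s_hs_i|v_h-v_i|.$$
It equals the number of delivered impressions times the campaign's Gini coefficient. Let $X_j=\{x_j\ge0: w(x_j)\le d_j\}$, $X=\prod_jX_j$, and $y_j=d_j-w(x_j)$. For a spread weight $\alpha>0$, the model is
$$\text{(SG)}\qquad z^*=\min_{x\in X}\ C(x)=\sum_{j\in J}\big(\alpha D_j(x_j)+p_jy_j\big)\qquad\text{s.t.}\quad\sum_{j\in\Gamma(i)}x_{ij}\le1\quad\forall i\in I .$$
We assume that $s_i,d_j$ are positive integers and $\alpha,p_j$ are positive rationals. All these integers, numerators and denominators are at most an integer $U\ge2$.

### 3.2. The Supply-Relaxed Subproblem

For prices $\beta\ge0$, define
$$\mathcal L(x,\beta)=C(x)+\sum_{i}s_i\beta_i\Big(\sum_{j\in\Gamma(i)}x_{ij}-1\Big),\qquad z^{LB}(\beta)=\min_{x\in X}\mathcal L(x,\beta)\le z^*.$$
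Theorem 1 of Lejeune and Turner (2019) solves this minimization in $O(N\log N)$ operations. In our notation, it gives
$$z^{LB}(\beta)=\sum_jd_j\min\Big\{p_j,\ \min_B\Big[\alpha\Big(1-\frac{s(B)}{\hat s_j}\Big)+\frac{\sum_{i\in B}s_i\beta_i}{s(B)}\Big]\Big\}-\sum_is_i\beta_i. \tag{1}$$
Here $B$ ranges over the nonempty prefixes of $\Gamma(j)$ in order of increasing price, and $s(B)=\sum_{i\in B}s_i$. The minimizer generally violates the supply constraints, and the theorem does not say how to choose $\beta$.

## 4. Model Properties

Our method uses only two properties of the Gini term, so we describe it for a *general model*. In this model, campaign $j$ has cost
$$C_j(v)=S_j(v)+p_j\,(d_j-w(v))^+,$$
where $S_j$ is a seminorm. The constraints are those of (SG), and $C=\sum_jC_j$, $\mathcal L$ and $z^{LB}$ are defined as before. Let $L\ge1$ be an integer.

**Property 1** *Spread cost changes slowly: $S_j(v)\le L\|v\|$ for all $v$.*

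**Property 2** *Spread cost controls the distance from an ideal shape: there is a profile $\theta_j>0$ with $w(\theta_j)=d_j$ such that $\|v-\frac{w(v)}{d_j}\theta_j\|\le2S_j(v)$ for all $v$.*

A *subgradient* of $S_j$ at $v$ is a vector $\gamma$ with $\langle\gamma,v\rangle=S_j(v)$ and $\langle\gamma,v'\rangle\le S_j(v')$ for all $v'$. Property 1 implies $|\gamma_i|\le L$. In the general model, $U$ also bounds $L$ and the numerators and denominators of the $\theta_{ij}$.

PROPOSITION 1. *The function $D_j$ has Properties 1 and 2 with $L=1$ and $\theta_{ij}=d_j/\hat s_j$. A subgradient can be found by one sort.*

Thus (SG), divided by $\alpha$, is a general model with $L=1$.

Let $c_j=p_jd_j$ be the value of contract $j$. We divide the campaigns into the *low-penalty* set $J_1=\{j:p_j\le L\}$ and the *high-penalty* set $J_2=J\setminus J_1$. We describe an allocation by a uniform cut $\tau_j$ and a local correction $r_j$, as
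$$x_j=(1-\tau_j)\theta_j-r_j,\qquad\text{with }\tau_j=0\text{ for }j\in J_2 . \tag{2}$$
In these coordinates, an inexpensive plan is a short vector.

PROPOSITION 2. *Let $x_j\in X_j$.*

1. *Set $\tau_j=y_j/d_j$ if $j\in J_1$, and define $r_j$ by (2). Then $c_j\tau_j+\frac12\|r_j\|\le C_j(x_j)$.*
2. *If $S_j(\theta_j)\ge3Lc_j$, then $C_j(x_j)\ge c_j=C_j(0)$.*

## 5. Decomposition Method

### 5.1. Key Algorithmic Ideas

When slopes are bounded, multiplicative weights make an error proportional to the weighted $\ell_1$ length of the solution they compete against. By Proposition 2, that length is at most twice the solution's cost, so the error is relative. However, two kinds of slope are not bounded.

The first comes from large penalties. We place them inside a minimum-cost flow problem, which finds a feasible allocation near the tentative one and pays a bounded rate for the distance. Only that rate is passed back to the updates.

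The second comes from small penalties. A uniform cut to a low-value contract relieves many segments at once, and the relief may be worth far more than the contract. We therefore raise the cuts by implicit steps, one segment at a time. These steps need no bound on the slope. Moreover, raising a cut never harms a segment that was handled earlier.

The two parts can be coordinated because any conflict between them can be settled by removing low-penalty impressions, at a cost of at most $2L$ each.

### 5.2. The Supply-Constrained Problem

For $\varepsilon,\delta\in(0,1]$, let $\Lambda=\log_2(NU/\varepsilon\delta)$.

THEOREM 1. *Given an instance of (SG), one can compute a feasible plan $\bar x$ and prices $\beta\ge0$ such that*
$$C(\bar x)\le(1+\varepsilon)\,z^{LB}(\beta)+\delta\le(1+\varepsilon)z^*+\delta. \tag{3}$$
*The method takes $O(\varepsilon^{-2}\Lambda)$ rounds. Each round uses $O(N\Lambda)$ operations on $O(\Lambda)$-bit numbers, and the primal and dual solution of one minimum-cost flow problem with $O(N)$ arcs and $O(\Lambda)$-bit data. The total time is $N^{1+o(1)}\varepsilon^{-2}\Lambda^{O(1)}$ deterministically. With the flow algorithm of Wice (2026), the expected time is $N\varepsilon^{-2}\Lambda^{O(1)}$.*

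The proof is in Appendix B. There we (1) show that the affine functions built in a round underestimate the Lagrangian of every $x\in X$; (2) show that their current values pay for the round's feasible plan; (3) bound their slopes; (4) telescope an entropy potential; and (5) account for rounding.

The term $\delta$ can be removed, which gives the stopping criterion used by Lejeune and Turner. If $\sum_{j\in\Gamma(i)}d_j/\hat s_j\le1$ for all $i$, the perfectly spread plan is feasible and costs nothing. Otherwise some segment is overbooked, and the following applies.

COROLLARY 1. *Suppose we are given $\omega\in(0,1]$ such that $\sum_{j\in\Gamma(i)}d_j/\hat s_j\ge1+\omega$ for some $i$. Then $C(\bar x)\le(1+\varepsilon)z^{LB}(\beta)$ can be attained within the bounds of Theorem 1, with $\Lambda=\log_2(NU/\varepsilon\omega)$.*

### 5.3. Algorithm

We state the method for the general model, in exact arithmetic. We first remove every campaign with $S_j(\theta_j)>4Lc_j$ and give it nothing. In (SG) there are no such campaigns.

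The *state* $\sigma$ consists of positive weights: $\tau_j$ for $j\in J_1$, and $u_{ij},u'_{ij}$ for $(i,j)\in\Gamma$. Each weight $\sigma_k$ has a *mass* $m_k$, equal to $c_j$ for $\tau_j$ and to $s_i$ for $u_{ij}$ and $u'_{ij}$. With $r=u-u'$, the state defines a *tentative plan* and an *overload* for each segment:
$$a_{ij}(\sigma)=(1-\tau_j)\theta_{ij}-r_{ij},\qquad E_i(a)=\sum_{j\in\Gamma(i)\cap J_1}a_{ij}^++\sum_{j\in\Gamma(i)\cap J_2}a_{ij}-1 .$$
All weights start at a small number $\rho\le\frac12$, fixed in Appendix B.3. Set
$$\eta=\frac{\varepsilon}{256L^2},\qquad T=\Big\lceil\frac{4\ln(U/\rho)}{\eta\varepsilon}\Big\rceil,$$
and perform $T$ rounds of the following steps.

**Step 1 (Segments).** Visit each segment $i$ in turn. For $j\in\Gamma(i)\cap J_1$, let $h_{ij}=\eta s_i\theta_{ij}/c_j$. For a trial price $b\in[0,2L]$, consider the replacement
$$\tau_j\leftarrow\frac{\tau_j}{1-h_{ij}q_{ij}}. \tag{4}$$
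If currently $a_{ij}\le0$, take $q_{ij}=0$. Otherwise take $q_{ij}=\min\{b,\bar q_{ij}\}$, where $\bar q_{ij}\in(0,1/h_{ij})$ is the value at which (4) makes $a_{ij}=0$.

The resulting overload $E_i$ is continuous and nonincreasing in $b$. Let $b_i$ be the smallest trial price for which it is at most 0, or $b_i=2L$ if there is none. Carry out (4) at that price, and set $q_{ij}=b_i$ for $j\in\Gamma(i)\cap J_2$.

Let $\hat\sigma$ be the state after all segments have been visited, with components $\hat\tau$ and $\hat r$, and let $\hat a=a(\hat\sigma)$.

**Step 2 (Flow).** Find an optimal solution $(\hat x_j)_{j\in J_2}$ of
$$\text{(F)}\qquad\min\sum_{j\in J_2}\big(p_jy_j+3L\|x_j-\hat a_j\|\big)\quad\text{s.t.}\quad x_j\in X_j,\quad\sum_{j\in\Gamma(i)\cap J_2}x_{ij}\le1\ \ \forall i .$$
Also find an optimal solution $(\pi,b',f)$ of its dual. The dual maximizes $V(\hat a)$, where
$$V(x)=\sum_{j\in J_2}\big(\pi_jd_j+\langle f_j,x_j\rangle\big)-\sum_is_ib'_i,$$
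subject to
$$\pi_j\le p_j,\qquad b'_i\ge0,\qquad|f_{ij}|\le3L,\qquad f_{ij}\le b'_i-\pi_j. \tag{5}$$

**Step 3 (Campaigns).** Let $\gamma_j$ be a subgradient of $S_j$ at $\hat a_j$. Define an affine function $\ell_j(\sigma)$ for each campaign, and a preliminary allocation $\tilde x_j$ for each $j\in J_1$.

(a) If $j\in J_2$, let $\ell_j(\sigma)=\langle\gamma_j,a_j(\sigma)\rangle$.

(b) If $j\in J_1$ and $c_j\hat\tau_j+\frac12\|\hat r_j\|\ge c_j$, let $\tilde x_j=0$ and $\ell_j(\sigma)=c_j\tau_j+\frac12\langle\operatorname{sign}\hat r_j,\,r_j\rangle$.

(c) For any other $j\in J_1$, let $\tilde x_j=\hat a_j^+$ and
$$\ell_j(\sigma)=\langle\gamma_j,a_j(\sigma)\rangle+\chi_jp_j\big(d_j-w(a_j(\sigma))\big)-L\langle\mathbf 1_{Z_j},a_j(\sigma)\rangle .$$
Here $Z_j=\{i:\hat a_{ij}<0\}$, and $\chi_j$ is 1 if $w(\hat a_j)\le d_j$ and 0 otherwise.

**Step 4 (Repair).** In each segment where the $\tilde x_{ij}$ exceed the supply left by Step 2, scale them down until they just fit. Then scale any over-delivered low-penalty campaign down to its demand. Together with Step 2, this defines the round's plan $\hat x$.

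**Step 5 (Update).** Let $m_kg_k$ be the coefficient of $\sigma_k$ in the affine function
$$A(\sigma)=\sum_j\ell_j(\sigma)+V(a(\sigma))-\sum_{(i,j)\in\Gamma}s_iq_{ij}r_{ij}.$$
Set $\sigma_k\leftarrow\min\{U,\ \hat\sigma_k(1-\eta g_k)\}$ for every $k$.

**Output.** The plan $\bar x$ is the average of the plans $\hat x$. The prices are $\beta=\bar b/(1+\varepsilon)$, where $\bar b$ is the average of the vectors $b+b'$.

### 5.4. Limits on Further Improvement

The method has a covering part and a flow part. The model itself contains a problem of each kind.

PROPOSITION 3.

1. *Every fractional set cover problem with costs in $(0,1]$ can be written as an instance of (SG) with linearly many targeting pairs and the same optimal value. Any feasible plan converts, in linearly many operations, to a fractional cover of no greater cost.*
2. *Deciding whether a bipartite graph has a perfect matching reduces in linear time to approximating (SG) within a factor of 2.*

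General linear programming reduces in nearly linear time to fractional set cover (Průša and Werner 2019). An exact almost-linear algorithm for (SG) would therefore give one for all linear programs. By part 2, the dependence on $N$ in Theorem 1 cannot be improved beyond the time needed for bipartite perfect matching.

## 6. Extensions

THEOREM 2. *Consider a general model with Properties 1 and 2. Suppose that a subgradient of $S_j$, at a point with $O(\Lambda)$-bit dyadic entries, can be found in $O(|\Gamma(j)|\Lambda)$ operations on $O(\Lambda)$-bit rationals. Then Theorem 1 holds for this model, with the number of rounds and the running times multiplied by $L^2$. If $p_j\le L$ for all $j$, no flow problems are needed.*

We record four consequences. In each, $U$ bounds the additional data as well.

**Multi-period planning.** The multi-period model of Lejeune and Turner (2019, Appendix E) has three Gini terms: across segments, across periods, and across segments within each period. Let their weights be $\alpha_1\ge0$ and $\alpha_2,\alpha_3>0$. Appendix C shows that Theorem 2 applies with $L=\lceil(\alpha_1+\alpha_2+\alpha_3)/\min\{\alpha_2,\alpha_3\}\rceil$. Here $N$ counts the eligible (segment, period, campaign) triples.

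**Campaign-specific weights.** If campaign $j$ has its own spread weight $\alpha_j>0$, divide the objective by $\min_j\alpha_j$. Theorem 2 then applies with $L=\lceil\max_j\alpha_j/\min_j\alpha_j\rceil$.

**A method without flows.** Property 1 survives any increase in $L$. For (SG), choosing $L=\lceil\max_jp_j/\alpha\rceil$ puts every campaign in $J_1$. We then obtain (3) in deterministic time $NL^2\varepsilon^{-2}\Lambda^{O(1)}$, using only sorting and bisection.

**Purchased supply.** Suppose each impression of segment $i$ must be bought at a price $\hat\beta_i\ge0$, and supply remains limited. For each $i$ with $\hat\beta_i>0$, add a campaign that targets only $i$, with demand $s_i$ and penalty $\hat\beta_i$. Its Gini term is zero. Its shortfall cost is at least the purchase cost of the other campaigns in segment $i$, with equality when it takes all leftover supply. Hence Theorem 1 also approximates the priced problem with its supply constraints retained.

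## 7. Conclusions

For a fixed relative gap, the supply-constrained Gini model is almost as easy as its supply-relaxed subproblem. Our method returns a feasible plan and prices whose quality a publisher can verify with formula (1).

These are worst-case bounds. We have not implemented the method, and its constants are conservative. We leave open whether $\varepsilon^{-2}$ can be reduced to $\varepsilon^{-1}$, and whether the factor $L^2$ in the extensions can be removed.

## Appendix A: Proofs of the Model Properties

### A.1. Proof of Proposition 1

The two inequalities are the classical comparison between Gini's mean difference and mean absolute deviation. Property 1 follows from $|v_h-v_i|\le|v_h|+|v_i|$. For Property 2, note that $\frac{w(v)}{d_j}\theta_j$ is the constant vector with entries $w(v)/\hat s_j$, and
$$\sum_is_i\Big|v_i-\frac{w(v)}{\hat s_j}\Big|\le\frac1{\hat s_j}\sum_i\sum_hs_is_h|v_i-v_h|=2D_j(v).$$
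The subgradient is the sorting formula of Lejeune and Turner. Order the segments by decreasing $v_i$. Let $\gamma_i$ be the supply after $i$ minus the supply before $i$, divided by $\hat s_j$. Then
$$\langle\gamma,v'\rangle=\frac1{\hat s_j}\sum_{h\text{ before }i}s_hs_i(v'_h-v'_i)\le D_j(v'),$$
with equality at $v'=v$. □

### A.2. Proof of Proposition 2

Part 1) If $j\in J_1$, then $c_j\tau_j=p_jy_j$, and $\|r_j\|\le2S_j(x_j)$ by Property 2. If $j\in J_2$, then $\|\theta_j\|=d_j$ and $p_j>1$ give
$$\|r_j\|=\|\theta_j-x_j\|\le2S_j(x_j)+y_j\le2C_j(x_j). \tag{6}$$

Part 2) Let $\lambda=w(x_j)/d_j$. By Properties 1 and 2,
$$\lambda S_j(\theta_j)\le S_j(x_j)+L\|x_j-\lambda\theta_j\|\le3L\,S_j(x_j).$$
Hence $S_j(x_j)\ge\lambda c_j$, while the shortfall costs $(1-\lambda)c_j$. □

## Appendix B: Decomposition Method

We prove Theorem 2. Theorem 1 then follows from Proposition 1, after dividing the objective by $\alpha$, replacing $\delta$ by $\delta/U$, and replacing $U$ by $(NU)^2$.

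By Proposition 2, a removed campaign contributes exactly $c_j$ to $z^{LB}(\beta)$ for every $\beta\ge0$. It also contributes $c_j$ to $C(\bar x)$. It therefore suffices to prove (3) for the remaining campaigns.

### B.1. Convergence

Fix any $x^*\in X$. It need not satisfy the supply constraints. Take $\tau^*,r^*$ from Proposition 2, and let $u^*$ and $u'^*$ be the positive and negative parts of $r^*$. The resulting vector $\sigma^*$ satisfies $a(\sigma^*)=x^*$. Its entries lie in $[0,U]$, because $\tau_j^*\in[0,1]$ and $r^*_{ij}$ is a difference of two numbers in $[0,U]$. Proposition 2 also gives
$$M:=\sum_km_k\sigma_k^*\le2C(x^*). \tag{7}$$

Consider one round. Let $\tau^i$ and $a^i$ be the cuts and the tentative plan just after segment $i$ is visited. Define
$$R_i(x)=s_i\Big(\sum_{j\in\Gamma(i)}q_{ij}x_{ij}-b_i\Big),$$
$$Q^*=\sum_j\ell_j(\sigma^*)+V(x^*)+\sum_iR_i(x^*),\qquad\hat Q=\sum_j\ell_j(\hat\sigma)+V(\hat a)+\sum_iR_i(a^i).$$

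LEMMA 1. $Q^*\le\mathcal L(x^*,b+b')$.

*Proof.* Since $0\le q_{ij}\le b_i$ and $x^*\ge0$, we have $R_i(x^*)\le s_ib_i(\sum_jx^*_{ij}-1)$. By (5), $x^*\ge0$ and $y^*\ge0$,
$$V(x^*)\le\sum_{j\in J_2}\pi_jy^*_j+\sum_is_ib'_i\Big(\sum_{j\in\Gamma(i)\cap J_2}x^*_{ij}-1\Big)\le\sum_{j\in J_2}p_jy^*_j+\sum_is_ib'_i\Big(\sum_{j\in\Gamma(i)}x^*_{ij}-1\Big).$$
In case (a), $\ell_j(\sigma^*)\le S_j(x_j^*)$. In case (b), $\ell_j(\sigma^*)\le c_j\tau_j^*+\frac12\|r_j^*\|\le C_j(x_j^*)$ by Proposition 2. In case (c), the three terms of $\ell_j(\sigma^*)$ are at most $S_j(x_j^*)$, $p_jy_j^*$ and 0. Adding these bounds proves the lemma. □

LEMMA 2. *The plan $\hat x$ is feasible, and $C(\hat x)\le\hat Q$.*

*Proof.* For $j\in\Gamma(i)\cap J_1$, Step 1 leaves one of three outcomes: $q_{ij}=0$ and $a^i_{ij}\le0$; or $q_{ij}=b_i$ and $a^i_{ij}\ge0$; or $a^i_{ij}=0$. In each, $q_{ij}a^i_{ij}=b_i(a^i_{ij})^+$. Hence $R_i(a^i)=s_ib_iE_i(a^i)$.

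By the choice of $b_i$, a negative overload forces $b_i=0$ and a positive overload forces $b_i=2L$. Later visits only raise the cuts, so $E_i(\hat a)\le E_i(a^i)$. Therefore
$$R_i(a^i)=2Ls_iE_i(a^i)^+\ge2Ls_iE_i(\hat a)^+. \tag{8}$$

Next, $C_j(\tilde x_j)\le\ell_j(\hat\sigma)$ for $j\in J_1$. In case (b), $C_j(0)=c_j\le\ell_j(\hat\sigma)$ by the condition defining that case. In case (c), Property 1 and $w(\hat a_j^+)\ge w(\hat a_j)$ give
$$C_j(\hat a_j^+)\le S_j(\hat a_j)+L\|\hat a_j^+-\hat a_j\|+p_j(d_j-w(\hat a_j))^+=\ell_j(\hat\sigma).$$

Let $H=\sum_{j\in J_2}\|\hat x_j-\hat a_j\|$. The first scaling in Step 4 is possible because the high-penalty allocations alone respect supply. Since $\tilde x_j\le\hat a_j^+$, it removes at most $\sum_is_iE_i(\hat a)^++H$ impressions. For $j\in J_1$, the function $C_j$ is $2L$-Lipschitz in $\|\cdot\|$. The second scaling leaves the shortfall at zero and does not increase $S_j$. So $\hat x$ is feasible and, by (8),
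$$\sum_{j\in J_1}C_j(\hat x_j)\le\sum_{j\in J_1}\ell_j(\hat\sigma)+\sum_iR_i(a^i)+2LH.$$
For the other campaigns, Property 1 gives
$$\sum_{j\in J_2}C_j(\hat x_j)\le\sum_{j\in J_2}\big(\ell_j(\hat\sigma)+p_j\hat y_j\big)+LH.$$
Add the two inequalities. Strong duality for (F) gives $\sum_{j\in J_2}p_j\hat y_j+3LH=V(\hat a)$, which completes the proof. □

LEMMA 3. $|g_k|\le7L$ *for every $k$.*

*Proof.* Consider first a weight $u_{ij}$ or $u'_{ij}$. The last sum in $A$ contributes at most $2L$ to $|g_k|$. The remaining terms contribute at most $L+3L$ in case (a), $\frac12$ in case (b), and $L+p_j+L\le3L$ in case (c).

Now consider $\tau_j$. In case (b), $g_k=1$. In case (c),
$$c_jg_k=-\langle\gamma_j,\theta_j\rangle+\chi_jc_j+L\langle\mathbf 1_{Z_j},\theta_j\rangle .$$
The first term has absolute value at most $S_j(\theta_j)\le4Lc_j$. Since case (b) does not apply, $\hat\tau_j<1$ and $\|\hat r_j\|<2(1-\hat\tau_j)c_j$. On $Z_j$ we have $(1-\hat\tau_j)\theta_{ij}<\hat r_{ij}$. Hence $\langle\mathbf 1_{Z_j},\theta_j\rangle\le2c_j$, and $|g_k|\le4L+1+2L\le7L$. □

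From here on we use only $|g_k|\le8L$, which leaves room for rounding. In particular $|\eta g_k|\le\frac12$, so all weights stay positive. Define the potential
$$\Psi(\sigma)=\sum_km_k(\sigma_k-\sigma_k^*\ln\sigma_k).$$

LEMMA 4. *In one round, $\Psi$ increases by at most $\eta(Q^*-\hat Q)+64\eta^2L^2M$.*

*Proof.* The replacement (4) raises $\tau_j$ by exactly $h_{ij}q_{ij}\tau_j^i$. It raises $\ln\tau_j$ by $-\ln(1-h_{ij}q_{ij})\ge h_{ij}q_{ij}$. Since $c_jh_{ij}=\eta s_i\theta_{ij}$, Step 1 increases $\Psi$ by at most
$$\eta\sum_{(i,j)\in\Gamma}s_iq_{ij}\theta_{ij}(\tau_j^i-\tau_j^*), \tag{9}$$
where the terms with $j\in J_2$ vanish.

In Step 5, truncation at $U$ cannot increase $\Psi$, because $\xi-\sigma_k^*\ln\xi$ is nondecreasing for $\xi\ge\sigma_k^*$, and $\sigma^*_k\le U$. Also, $-\ln(1-\xi)\le\xi+\xi^2$ for $|\xi|\le\frac12$. So Step 5 increases $\Psi$ by at most
$$\sum_km_k\big(\eta g_k(\sigma_k^*-\hat\sigma_k)+\eta^2g_k^2\sigma_k^*\big)\le\eta\big(A(\sigma^*)-A(\hat\sigma)\big)+64\eta^2L^2M. \tag{10}$$
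Step 1 does not change $r$, so
$$R_i(x^*)-R_i(a^i)=\sum_{j\in\Gamma(i)}s_iq_{ij}\big(\theta_{ij}(\tau_j^i-\tau_j^*)-(r^*_{ij}-\hat r_{ij})\big).$$
Hence (9) and the right side of (10) add up to the stated bound. □

*Proof of (3).* By Lemmas 1, 2 and 4, inequality (7), and the choice of $\eta$, every round satisfies
$$C(\hat x)\le\mathcal L(x^*,b+b')+\frac\varepsilon2C(x^*)+\frac{\Psi_{\rm before}-\Psi_{\rm after}}\eta. \tag{11}$$
The weights start at $\rho$ and end in $(0,U]$. Over all rounds, $\Psi$ therefore decreases by at most $\rho\sum_km_k+M\ln(U/\rho)$.

Average (11) over the $T$ rounds. The plan $\bar x$ is feasible, $C$ is convex, and $\mathcal L$ is affine in the prices. Using (7), the choice of $T$, and $\eta T\ge1$, we get
$$C(\bar x)\le\mathcal L(x^*,\bar b)+\varepsilon C(x^*)+\rho\sum_km_k=(1+\varepsilon)\mathcal L(x^*,\beta)+\rho\sum_km_k.$$
The algorithm does not depend on $x^*$, so we may minimize over $x^*\in X$. This proves (3) whenever $\rho\sum_km_k\le\delta$. □

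### B.2. Solving the Flow Problem

Problem (F) is a minimum-cost circulation on the nodes $J_2\cup I\cup\{o\}$, with flow measured in impressions. The arcs are as follows.

- Each $j\in J_2$ has an arc $o\to j$ of capacity $d_j$ and cost $-p_j$.
- Each $i$ has an arc $i\to o$ of capacity $s_i$ and cost 0.
- Each pair $(i,j)$ with $j\in J_2$ has two arcs $j\to i$. One has capacity $s_i\hat a_{ij}^+$ and cost $-3L$. The other has capacity $2d_j$ and cost $3L$, and is never saturated.

Up to a constant, these arcs reproduce the objective of (F).

Let $\varphi$ be optimal node potentials with $\varphi_o=0$, where an arc's reduced cost is its cost plus the potential of its head minus that of its tail. The unsaturated arcs give $\varphi_i-\varphi_j\ge-3L$. Set $\pi_j=\min\{p_j,\varphi_j\}$ and $b'_i=\varphi_i^+$. Set $f_{ij}=\min\{3L,\varphi_i-\varphi_j\}$ if $\hat a_{ij}>0$, and $f_{ij}=-3L$ otherwise. Then (5) holds, and
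$$\min_{\xi\ge0}\big\{(\varphi_i-\varphi_j)\xi+3L|\xi-\hat a_{ij}|\big\}=f_{ij}\hat a_{ij}.$$
So $V(\hat a)$ is the Lagrangian value of (F) when flow conservation is dualized with $\varphi$. This is the optimal value of (F).

If the solver returns no potentials, a second call supplies them. Add a source to the residual network, with a zero-cost arc to every node. Send one unit to every node at minimum cost, with all capacities equal to the number of nodes. There are no negative cycles, so routing along a shortest-path tree is optimal. By complementary slackness, every arc used by any optimal flow is tight for the shortest-path distances. A search along the used arcs recovers these distances. Their negatives, shifted so that $\varphi_o=0$, are optimal potentials.

If $J_2=\emptyset$, we skip Step 2 and take $b'=0$.

### B.3. Rounding and Running Time

We may assume that $\varepsilon$ and $\rho$ are powers of $\frac12$. The *grid* consists of the integer multiples of $\rho$. Call a quantity *negligible* if its absolute value is at most $\rho(NU)^{O(1)}$, with an absolute constant in the exponent. Step 1 never raises $\tau_j$ above $1-r_{ij}/\theta_{ij}\le1+U^2$. So all weights and all entries of the tentative plan are at most $U^{O(1)}$ in absolute value. We make four changes.

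1. *Data.* Round $\theta$ up to the grid, round each subgradient to the grid, and round the penalties in (F) down to the grid. Define $\sigma^*$ using the rounded $\theta$, so that $a(\sigma^*)=x^*$ still holds exactly. The first inequality of Proposition 2, the subgradient relations, and the value of (F) change negligibly, and (5) still holds. The removal test is evaluated with negligible error, so every removed campaign still has $S_j(\theta_j)\ge3Lc_j$. Since $c_j\ge1/U$, Lemma 3 holds with $8L$ in place of $7L$.

2. *Weights.* Whenever a weight changes, round it up to the grid. This keeps it at least $\rho$ and preserves the monotonicity of Step 1. Each rounding raises $\Psi$ by at most $m_k\rho$, and there are $O(N)$ of them per round. Bound (9) only increases when $\tau^i_j$ is replaced by its rounded value.

3. *Trial prices.* The value in (4) has slope at most $h_{ij}(1+U^2)^2/\rho\le U^{O(1)}/\rho$ as a function of $b$. Restrict $b$ to a dyadic grid of spacing $\rho^2/U^{O(1)}$, and evaluate overloads with the rounded cuts. The overload is still nonincreasing in $b$, and it changes negligibly between adjacent prices. Bisection finds the smallest such price with nonpositive overload in $O(\log(U/\rho))$ evaluations, or shows that there is none. Relation (8) then holds up to a negligible error.

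4. *Plans.* Round the allocations down to the grid after each scaling in Step 4. This preserves feasibility and changes the cost negligibly.

Consequently, (7) and Lemmas 1, 2 and 4 hold up to negligible errors. The final bound of Appendix B.1 gains an additive term of at most $\rho(NU)^{O(1)}/\eta$. Since $L\le U$, choosing $\rho=\varepsilon\delta/(NU)^{O(1)}$ gives (3).

With this choice, $T=O(L^2\varepsilon^{-2}\Lambda)$ and all numbers have $O(\Lambda)$ bits. Steps 1, 3, 4 and 5 take $O(N\Lambda)$ operations per round. After division by $\rho$, the capacities and costs in Appendix B.2 are $O(\Lambda)$-bit integers. The flow results quoted in §2.2 now give the running times of Theorems 1 and 2. □

### B.4. Proof of Corollary 1

Let $x$ be feasible and let $i$ be the overbooked segment. The first inequality in (6) holds for every campaign. Together with $s_i\ge1$ and $\alpha,p_j\ge1/U$, it gives
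$$\omega\le\sum_{j\in\Gamma(i)}(\theta_{ij}-x_{ij})\le\sum_j\|\theta_j-x_j\|\le\sum_j\big(2D_j(x_j)+y_j\big)\le2U\,C(x).$$
Apply Theorem 1 with accuracy $\varepsilon/3$ and $\delta=\varepsilon\omega/(6U)$. Then $\delta\le\frac\varepsilon3C(\bar x)$, so $(1-\frac\varepsilon3)C(\bar x)\le(1+\frac\varepsilon3)z^{LB}(\beta)$. Finally, $(1+\frac\varepsilon3)/(1-\frac\varepsilon3)\le1+\varepsilon$ for $\varepsilon\le1$. □

### B.5. Proof of Proposition 3

Part 1) Let set $j$ have cost $\kappa_j\in(0,1]$. Suppose element $i$ lies in $n_i\ge1$ sets, and let $\Delta=\max_in_i$. Each element becomes a segment of size $\Delta$. Each nonempty set becomes a campaign that targets its elements, with $d_j=|\Gamma(j)|$ and $p_j=\kappa_j/d_j$. Each segment $i$ also gets a private campaign with demand $\Delta-n_i+1$ and penalty 1. Take $\alpha=2$.

Given a fractional cover $\tau$ with entries in $[0,1]$, let $x_{ij}=(1-\tau_j)/\Delta$ and serve the private campaigns fully. Segment $i$ then delivers $\Delta+1-\sum_{j\ni i}\tau_j\le\Delta$ impressions. The plan costs $\sum_j\kappa_j\tau_j$.

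Conversely, take a feasible plan. Let $\tau_j=y_j/d_j$ and $e_{ij}=|\Delta x_{ij}-(1-\tau_j)|$, and let $y'_i$ be the shortfall of the private campaign of segment $i$. Property 2 gives $\sum_ie_{ij}\le2D_j(x_j)$. The supply constraint gives
$$\sum_{j\ni i}\tau_j\ge1-y'_i-\sum_{j\ni i}e_{ij}.$$
Make up each element's deficit by increasing one set that contains it. The resulting cover costs at most $\sum_j\kappa_j\tau_j+\sum_iy'_i+2\sum_jD_j(x_j)=C(x)$.

Part 2) Take a bipartite graph with $n$ vertices on each side and no isolated vertices, and use it as the targeting graph. Set $s_i=d_j=\alpha=1$ and $p_j=3n$. If there is a perfect matching, Property 1 gives $z^*\le n$. Otherwise, integrality of the bipartite matching polytope forces a total shortfall of at least 1, so $z^*\ge3n$. □

## Appendix C: Multi-Period Model

Treat each pair $(i,t)$ of a segment and a period as one segment, with positive integer supply $s_{it}$. Campaign $j$ targets $\Gamma(j)\times T_j$, where $T_j$ is its set of periods. For a vector $v$ on these pairs, let $w_t=\sum_is_{it}v_{it}$ and $\hat s_{jt}=\sum_{i\in\Gamma(j)}s_{it}$. The spread cost is $\alpha_1D^{(1)}+\alpha_2D^{(2)}+\alpha_3D^{(3)}$, where:

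- $D^{(1)}$ is the Gini term of the averages $\sum_ts_{it}v_{it}/\sum_ts_{it}$, with weights $\sum_{t\in T_j}s_{it}$;
- $D^{(2)}$ is the Gini term of $(w_t)_{t\in T_j}$, with unit weights;
- $D^{(3)}$ is the sum over $t$ of the Gini terms of $(v_{it})_i$, with weights $s_{it}$.

Divide the objective by $\min\{\alpha_2,\alpha_3\}$ and call the resulting spread cost $S_j$. Neither aggregation increases the weighted $\ell_1$ norm, so Proposition 1 bounds each of the three terms by $\|v\|$. This gives Property 1 with the value of $L$ stated in §6.

For Property 2, give the pair $(i,t)$ the profile value $d_j/(|T_j|\hat s_{jt})$. By the triangle inequality and Proposition 1,
$$\Big\|v-\frac{w(v)}{d_j}\theta_j\Big\|\le\sum_{i,t}s_{it}\Big|v_{it}-\frac{w_t}{\hat s_{jt}}\Big|+\sum_t\Big|w_t-\frac{w(v)}{|T_j|}\Big|\le2D^{(3)}(v)+2D^{(2)}(v)\le2S_j(v).$$
Finally, sorting gives a subgradient of each Gini term. Coordinate $(i,t)$ of a subgradient of $S_j$ is the weighted sum of the three corresponding coordinates, so it has $O(\Lambda)$ bits. Hence Theorem 2 applies. □
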